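\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hm}{H_{\rm mix}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Superpolynomial speedup of quantum-enhanced Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum-enhanced Markov chain Monte Carlo samples a classical Ising model by proposing moves with a transverse-field quench. The evidence for its advantage has been numerical, while analytical bounds have ruled out a speedup in several settings. We prove that the algorithm is superpolynomially faster than every classical sampler on a family of two-body Ising models, unless factoring is classically easy. The algorithm is left as it was introduced, including its constant evolution time and its random choice of parameters. The speedup follows from a universality theorem. Whenever symmetric proposals from polynomial-size unitary circuits give a Metropolis chain an inverse-polynomial gap, the plain quench also has an inverse-polynomial gap, on an Ising model with the same target as a marginal up to exponentially small error.
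\end{abstract}

\maketitle

\emph{Introduction.}
Drawing configurations from a Boltzmann distribution is a basic task in statistical physics, inference and optimization. Layden \emph{et al.} proposed a Markov chain for this task in which a quantum quench suggests each move and a classical Metropolis test keeps or discards it~\cite{layden}. On spin glasses of up to ten spins they observed a cubic to quartic gain over simple classical chains. Whether the method can ever outperform classical sampling asymptotically has remained open.

The analytical results are discouraging. Orfi and Sels showed that no unital proposal accelerates the sampling of a single marked state, and left structured problems as an open question~\cite{orfi1}. They later excluded a speedup for ergodic quenches and for the Ising chain~\cite{orfi2}. Subsequent proposals use variational circuits, time-dependent fields or irreversible moves~\cite{nakano,christmann,hsieh,cui}, and tensor networks have been suggested as a classical replacement for the quench~\cite{christmann}. To our knowledge, no advantage over all classical algorithms has been established for the original chain.

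The closest positive results concern other questions. Transverse-field Ising dynamics is universal for quantum computation, with static site-dependent fields~\cite{zheng} or with a time-dependent global field~\cite{werner}. Superpolynomial speedups for optimization are known from Shor's algorithm~\cite{pirnay} and, relative to an oracle, for adiabatic evolution~\cite{leng}. These constructions follow one chosen initial state. A Markov chain must instead converge from every configuration, and its proposals must survive the Metropolis test. Moreover, a single Hamiltonian has to be both the energy landscape and the generator of the computation.

Here we show that these requirements can be met together. We construct Ising models on which the original algorithm mixes in polynomial time and thereby factors integers. More generally, we show that auxiliary spins let the quench match any efficient symmetric unitary proposal.

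\emph{Classical Sampling.}
Let $\pi(z)\propto e^{-H(z)}$ on a finite set $S$, with the inverse temperature set to one. We consider symmetric proposals $Q(z'|z)=Q(z|z')$ with $\sum_{z'}Q(z'|z)\le1$. A proposed move is accepted with probability $\min(1,\pi(z')/\pi(z))$, and in all other cases the chain stays where it is. The transition matrix $P$ has Dirichlet form
\begin{equation}\label{eq:dirichlet}
\cE(f)=\frac12\sum_{z,z'}\min\big(\pi(z),\pi(z')\big)Q(z'|z)\,(f_z-f_{z'})^2 .
\end{equation}
Its gap is $\delta=1-\max_{i\ge2}|\lambda_i|$. It satisfies $\delta\Var_\pi f\le\cE(f)$, and the chain is within total variation distance $\epsilon$ of $\pi$ after
\begin{equation}\label{eq:tmix}
t_{\rm mix}\le\Big\lceil\delta^{-1}\ln\frac{1}{\epsilon\,\pi_{\min}}\Big\rceil
\end{equation}
steps, from any starting point~\cite{levin}.

Bottlenecks bound $\delta$ from above. For lower bounds we use the following version of the drift criterion for Poincar\'e inequalities~\cite{bakry}. Write $\cE_{S_0}$ for Eq.~\eqref{eq:dirichlet} restricted to a subset $S_0$, with $\pi$ replaced by $\pi(\cdot|S_0)$.

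\begin{lemma}\label{lem:descent}
Let $p,\epsilon\in(0,1]$, and suppose that
\begin{enumerate}
\item[(a)] from each $z\notin S_0$, with probability at least $p$, the proposal lowers $H$ by at least $\ln(8/p\epsilon)$;
\item[(b)] $Q(z|z)\ge p$ for each $z\in S_0$;
\item[(c)] $p\Var_{\pi(\cdot|S_0)}f\le\cE_{S_0}(f)$ for all $f$.
\end{enumerate}
Then $\delta\ge p/4$ and $\pi(S_0)\ge1-\epsilon/4$.
\end{lemma}

The proof is in Appendix~\ref{app:descent}. It uses the same bound on the column sums of $Q$ that underlies the negative result of Ref.~\cite{orfi1}.

\emph{Quantum-Enhanced MCMC.}
Consider an Ising Hamiltonian on $N$ spins,
\begin{equation}
H_c=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_ih_iZ_i .
\end{equation}
Up to a constant, this is a quadratic polynomial in the occupations $z_i=(1-Z_i)/2$. With $\Hm=\sum_iX_i$, the proposal of Ref.~\cite{layden} is
\begin{align}
Q(z'|z)&=\Ex_{\gamma,t}\,\big|\bra{z'}e^{-it[(1-\gamma)\alpha H_c+\gamma \Hm]}\ket z\big|^2,\label{eq:quench}\\
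\alpha&=\sqrt N\,\Big(\sum_{i<j}J_{ij}^2+\sum_ih_i^2\Big)^{-1/2}.\label{eq:alpha}
\end{align}
At every step $\gamma\in[0.25,0.6]$ and $t\in[2,20]$ are drawn uniformly and independently. We call the resulting Metropolis chain the \emph{quench chain}. Since $Q$ is unchanged when $H_c$ is rescaled, fixing the temperature loses no generality. A quantum computer simulates a step to inverse-polynomial accuracy in polynomial time~\cite{lloyd}.

We compare the quench with a much larger class of moves. Quantum circuits will use the Hadamard gate $\mathsf H$, the gate $\mathsf T={\rm diag}(1,e^{i\pi/4})$ and CNOT. A \emph{circuit proposal of size $L$} is a circuit with at most $L$ gates and qubits that implements $\sum_r\ket r\bra r\otimes U_r$, for which
\begin{equation}\label{eq:circuit}
Q(x|x')=\Ex_r\,|\bra{x,0}U_r\ket{x',0}|^2
\end{equation}
is symmetric. The seed $r$ is a uniformly random bit string, and $0$ is the state of the ancillas. If the ancillas do not return to $0$, no move is made. This class contains local and uniform moves and, up to compilation error, the variational and annealing unitaries mentioned above.

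\emph{Marked Item Sampling.}
The bound of Ref.~\cite{orfi1} applies to one marked state $k$ below a flat landscape. It holds even for a unitary that is tailored to $k$, because a unital map cannot send exponentially many configurations to the same place. Suppose that we add a uniform field,
\begin{equation}\label{eq:tilt}
E(x)=\begin{cases}0,&x=k,\\ \lambda\,(1+|x|),&x\ne k,\end{cases}
\end{equation}
where $x\in\{0,1\}^n$ has Hamming weight $|x|$. The field gives no information about $k$, but it lets the Metropolis test remove the entropy. What remains is a single jump from $x=0$ to $x=k$. Our first result is that the quench can make this jump whenever a quantum computer can.

\begin{theorem}\label{thm:speedup}
Suppose that a Boolean circuit accepts exactly one string $k\in\{0,1\}^n$, and that a quantum circuit outputs $k$ with probability at least $1/2$. Let both have size at most $L\ge n$. From these circuits, a classical computer constructs in time $\poly(L)$ an Ising Hamiltonian $H_c$ such that
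\begin{enumerate}
\item[(i)] $N$ and all $|J_{ij}|,|h_i|$ are at most $\poly(L)$;
\item[(ii)] the first $n$ spins equal $k$ with Boltzmann probability at least $1-2^{-n}$;
\item[(iii)] the quench chain has gap $\delta\ge1/\poly(L)$.
\end{enumerate}
\end{theorem}

By (i), $\ln(1/\pi_{\min})$ is polynomial, so Eq.~\eqref{eq:tmix} gives a polynomial mixing time. Now let $k$ be the sorted list of prime factors of a given integer, in a fixed encoding. It is verified in polynomial time~\cite{aks} and found by Shor's algorithm~\cite{shor}. A classical algorithm that sampled these Ising models to total variation error $1/4$ in time $\poly(N)$ would therefore factor integers in randomized polynomial time. Unless that is possible, the quench chain is superpolynomially faster than every classical sampler, whether or not the latter is a Markov chain. The same argument excludes an efficient and accurate classical simulation of the proposal~\eqref{eq:quench}.

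To prove Theorem~\ref{thm:speedup}, we first sample Eq.~\eqref{eq:tilt} with a circuit proposal. Let $U$ run the given quantum circuit on ancillas, add its output to $x$ modulo two, and run the circuit backwards. Then $\bra{x,0}U\ket{x',0}$ is the probability that the output is $x\oplus x'$. This is symmetric, and it is at least $1/2$ for $x\oplus x'=k$. Let the seed apply $U$ with probability $1/4$, flip each single bit with probability at least $1/4n$, and do nothing with probability at least $1/4$.

Every $x\notin\{0,k\}$ has a single flip that lowers $E$ by at least $\lambda$. From $x=0\ne k$, the marked state is proposed with probability at least $1/16$. Lemma~\ref{lem:descent} thus applies with $S_0=\{k\}$, $p=1/16n$, $\epsilon=2^{-n}$ and $\lambda=\lceil\ln(8/p\epsilon)\rceil$. The gap is at least $1/64n$, and $\pi(k)\ge1-2^{-n-2}$. Theorem~\ref{thm:speedup} now follows from the next theorem, applied with $\epsilon=2^{-n-1}$.

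\emph{General Proposals.}
The target below need not be an Ising model, and it need not concentrate on a few states.

\begin{theorem}\label{thm:universal}
Let $E:\{0,1\}^n\to[0,L]$ have at most $L$ binary digits, computed by a Boolean circuit of size at most $L$, and let $\pi\propto e^{-E}$. Suppose that a circuit proposal of size $L$ gives a Metropolis chain for $\pi$ with gap at least $\delta_*>0$. Let $\epsilon\in(0,1)$, and let $\poly$ denote a fixed polynomial in $L$, $1/\delta_*$ and $\ln(1/\epsilon)$. Then a classical computer constructs in time $\poly$ an Ising Hamiltonian $H_c$ such that
\begin{enumerate}
\item[(i)] $N$ and all $|J_{ij}|,|h_i|$ are at most $\poly$;
\item[(ii)] the Boltzmann marginal of the first $n$ spins is within total variation distance $\epsilon$ of $\pi$;
\item[(iii)] the quench chain has gap $\delta\ge1/\poly$.
\end{enumerate}
\end{theorem}

The construction has three stages. The first makes the energy two-body and replaces the proposal by a single symmetric matrix of amplitudes. We write $\bra0\cdot\ket0$ for the block of an operator in which all ancillas or auxiliary spins are empty.

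\begin{proposition}\label{prop:data}
Under the hypotheses of Theorem~\ref{thm:universal}, one can construct in time $\poly$ an Ising Hamiltonian $H_0$ on data spins $y=(x,\dots)$, a circuit $C$, and a number $\delta_0\le1$ with $\delta_0=\Omega(\delta_*/L^2)$, as follows. The $x$-marginal of $\pi_0\propto e^{-H_0}$ is within $\epsilon/4$ of $\pi$. The matrix
\begin{equation}
W=\bra0C^\top C\ket0
\end{equation}
has diagonal entries at least $1/2$, and the proposal $|W_{yy'}|^2$ gives gap at least $\delta_0$ for $\pi_0$.
\end{proposition}

The second stage produces $W$ by a quench of constant duration.

\begin{proposition}\label{prop:machine}
For any circuit $C$ and $\eta\in(0,1)$, one can construct an Ising Hamiltonian $G$ on the data and on $m$ auxiliary spins such that
\begin{equation}
\big\|\bra0e^{-i(G+2\pi\Hm)}\ket0-\Phi W\Phi\big\|\le\eta
\end{equation}
for a diagonal unitary $\Phi$. Every monomial of $G$ contains an auxiliary occupation. The size of $G$, its coefficients and the construction time are polynomial in $1/\eta$ and the size of $C$.
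\end{proposition}

A single spin turns by only a bounded angle in constant time. We therefore run $C$ on blockaded clusters, whose Rabi frequency grows as the square root of their size~\cite{lukin}. Such clusters appear in globally driven quantum processors~\cite{cesa}, and collective couplings have been used to accelerate gates~\cite{yin}. The gates are selected by time-dependent longitudinal fields, in the spirit of Ref.~\cite{barch}. These fields are in turn supplied by an autonomous clock~\cite{malabarba}. Our clock consists of many weakly coupled precessing spins, which all return to their initial state at the end of the quench.

As an energy landscape, $G$ is uncontrolled. It may have deep traps, and nothing is known about a quench that starts with a faulty clock. The third stage removes this problem.

\begin{proposition}\label{prop:dress}
Given $G$ and $\eta$, one can add further auxiliary spins and construct an Ising Hamiltonian $K$ on $N_K$ spins in total. It has polynomial size, coefficients and construction time, and each of its monomials contains an auxiliary occupation. One pair of occupations has coefficient $\Gamma\ge30\sqrt{N_K}$, and the following hold.
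\begin{enumerate}
\item[(i)] Up to a global phase, $\bra0e^{-i(K+2\pi\Hm)}\ket0$ is within $\eta$ of $\bra0e^{-i(G+2\pi\Hm)}\ket0$.
\item[(ii)] For every $z$ with an excited auxiliary spin, there is an $s\in[\frac12,\frac32]$ such that
\begin{equation}
\big\|P_z\,e^{-is(K+\pi\Hm)}\ket z\big\|\ge\Gamma^{-6}.
\end{equation}
Here $P_z$ projects on the configurations $z'$ with $K(z')\le K(z)-2$.
\end{enumerate}
\end{proposition}

The mechanism is a Stark shift, which is the diagonal part of a second-order perturbative gadget~\cite{bravyi}. Each auxiliary spin of $G$ is given a classical energy $B$ that overwhelms $G$. It is also coupled to a far-detuned bath, which lowers this energy during the quench by an amount proportional to the square of the transverse field. At field $2\pi$ the two contributions cancel, and the computation runs. At field $\pi$ they do not cancel, and excitations are removed with inverse-polynomial probability. The Metropolis test sees only the classical energy in both cases.

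The random choice of $(\gamma,t)$ comes close enough to both settings with inverse-polynomial probability. Lemma~\ref{lem:descent} then gives the gap. The propositions are proved in Appendices~\ref{app:data}--\ref{app:dress} and assembled in Appendix~\ref{app:gap}.

\emph{Conclusion.}
Quantum-enhanced Markov chain Monte Carlo has a superpolynomial advantage, provided that factoring is classically hard. The limitation found in Ref.~\cite{orfi1} therefore does not extend to structured problems. If auxiliary spins are allowed, the plain quench mixes rapidly for every target on which some circuit proposal does.

Our instances are engineered. They have large degrees and couplings that span a polynomial range, so a constant evolution time does not imply a shallow circuit. The polynomials are of high degree, and the proof assumes an accurate quench. The useful parameters fill only an inverse-polynomial part of the allowed range, in keeping with the need for fine tuning found in Ref.~\cite{orfi2}. Our results do not determine the exponent observed for the Sherrington--Kirkpatrick model. It also remains open whether a superpolynomial speedup survives for bounded couplings on a graph of bounded degree.

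\onecolumngrid
\appendix

\section{Gap from Downhill Proposals}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $\|f\|^2=\sum_z\pi(z)f_z^2$ and
\begin{equation}
\cE_\pm(f)=\langle f,(1\pm P)f\rangle_\pi=\frac12\sum_{z,z'}\pi(z)P(z,z')(f_z\pm f_{z'})^2,
\end{equation}
so that $\cE_-=\cE$. Call $(z,z')$ downhill if $z\notin S_0$ and $\pi(z)\le(p\epsilon/8)\pi(z')$. For such a pair, $P(z,z')=Q(z'|z)$. Multiply $f_z^2\le2(f_z\pm f_{z'})^2+2f_{z'}^2$ by $\pi(z)Q(z'|z)$ and sum over downhill pairs. Using (a) and $\sum_zQ(z'|z)\le1$, we find
\begin{equation}\label{eq:outside}
\sum_{z\notin S_0}\pi(z)f_z^2\le\frac2p\,\cE_\pm(f)+\frac\epsilon4\|f\|^2 .
\end{equation}
Taking $f=1$ with the minus sign gives $\pi(S_0)\ge1-\epsilon/4$.

We also have $\sum_{z\in S_0}\pi(z)f_z^2\le\cE_\pm(f)/p$. For the plus sign this follows from (b). For the minus sign it follows from (c), after shifting $f$ to have mean zero on $S_0$. Adding Eq.~\eqref{eq:outside} gives $\cE_\pm(f)\ge p\|f\|^2/4$. Thus $\cE_+(f)\ge p\|f\|^2/4$ and $\cE_-(f)\ge p\Var_\pi f/4$ for every $f$, which bounds both ends of the spectrum.
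\end{proof}

We also need stability under small errors in the amplitudes. For a matrix $W$, let $\cE_W$ be Eq.~\eqref{eq:dirichlet} with $|W_{zz'}|^2$ in place of $Q$. Each row and each column of $W$ has Euclidean norm at most $\|W\|$. Centering $f$ and using $(f_z-f_{z'})^2\le2f_z^2+2f_{z'}^2$ gives $\cE_W(f)\le2\|W\|^2\Var_\pi f$. Since $\cE_W\le2\cE_{W'}+2\cE_{W-W'}$,
\begin{equation}\label{eq:stable}
\cE_{W'}(f)\ge\tfrac12\cE_W(f)-2\|W-W'\|^2\Var_\pi f .
\end{equation}
Finally, we use the Efron--Stein inequality, which states that the variance under a product measure is at most the sum of the mean variances in the individual factors. A uniform bit $i$ contributes $\frac14\Ex(f-f^i)^2$, where $f^i$ is $f$ with that bit flipped.

\section{Reduction to a Symmetric Amplitude}\label{app:data}

We prove Proposition~\ref{prop:data}. Write the circuit for $E$ with $O(L)$ NAND gates in topological order, and give the output of each gate a spin $g_i$. If gate $i$ has inputs $a,a'$, define
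\begin{equation}
q_i=aa'-2(a+a')(1-g_i)+3(1-g_i).
\end{equation}
This vanishes when the gate is satisfied and is at least one otherwise. The data are $y=(x,g,r,b)$, where $r$ is the seed and $b$ is one more bit. Set
\begin{equation}
H_0=\sum_j2^jo_j+\Lambda_0\sum_iq_i ,
\end{equation}
where $o_j$ is the spin holding the digit of $E$ of weight $2^j\le L$. The first sum always lies in $[0,2L]$.

Let $e_i$ indicate that gate $i$ is violated. The map $(x,g)\mapsto(x,e)$ is a bijection, implemented by NOT, CNOT and Toffoli gates applied from the last gate to the first. We use the coordinates $(x,e,r,b)$ from now on. On $S_0=\{e=0\}$ we have $H_0=E(x)$.

\emph{The amplitude.} Put $\tilde U_r=\bra0U_r\ket0$ and
\begin{equation}
Y=2^{-\ell}\Big(c+\sum_iX_i+\ket1\bra0_b\otimes\sum_r\ket r\bra r\otimes\tilde U_r\Big),\qquad W=\tfrac12(Y+Y^\top).
\end{equation}
The index $i$ runs over the bits of $e$, $r$ and $b$. The integer $c\ge2^{\ell-1}$ pads the number of terms to $2^\ell=O(L)$ with copies of the identity. The operator $\ket1\bra0_b$ is the zero block of a swap with a fresh ancilla followed by $X_b$. Selecting a term with $\ell$ qubits in uniform superposition~\cite{childs} gives a circuit $\mathcal Y$ with $\bra0\mathcal Y\ket0=Y$. The required Toffoli and controlled gates have exact implementations in our gate set with a clean ancilla~\cite{giles}.

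The circuit $C$ first changes coordinates. It then applies $\mathsf H$ to a new ancilla, applies $\mathcal Y$ controlled on that ancilla, and finally applies $\mathsf{HT}^2\mathsf H$ to the ancilla. The last gate is a symmetric square root of $X$. Hence $\bra0C^\top C\ket0=\frac12(Y+Y^\top)=W$.

The diagonal of $W$ equals $c2^{-\ell}\ge1/2$. A single flip of $e$, $r$ or $b$ has an amplitude of modulus at least $2^{-\ell-1}$. For $x\ne x'$, the amplitude between $(x',e,r,0)$ and $(x,e,r,1)$ is $2^{-\ell-1}\tilde U_r(x,x')$.

\emph{The gap.} We apply Lemma~\ref{lem:descent} with $p=4^{-\ell}\delta_*/20$ and $\Lambda_0=\lceil2L+\ln(8/p\epsilon)\rceil$. Condition (b) is immediate. If $e\ne0$, flip its last nonzero bit. The penalties of earlier gates do not change, and all the others are now zero. The energy falls by at least $\Lambda_0-2L$, which gives (a).

For (c), note that on $S_0$ the measure is $\pi(x)$ times the uniform measure on $(r,b)$. Let $\bar f(x)=\Ex_{r,b}f$. The single flips and the Efron--Stein inequality give $\Ex(f-\bar f)^2\le2\cdot4^\ell\cE_{S_0}(f)$. The moves that change $x$ give
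\begin{equation}
\Sigma:=\Ex_r\sum_{x\ne x'}\min\big(\pi(x),\pi(x')\big)|\tilde U_r(x,x')|^2\big(f(x,r,1)-f(x',r,0)\big)^2\le8\cdot4^\ell\cE_{S_0}(f).
\end{equation}
Apply the gap $\delta_*$ to $\bar f$, and split $\bar f(x)-\bar f(x')$ into three differences through $f(x,r,1)$ and $f(x',r,0)$. Since $\|\tilde U_r\|\le1$,
\begin{equation}
\delta_*\Var_\pi\bar f\le\tfrac32\big[\Sigma+2\,\Ex(f-\bar f)^2\big]\le18\cdot4^\ell\cE_{S_0}(f).
\end{equation}
As $\Var f=\Var_\pi\bar f+\Ex(f-\bar f)^2$ and $\delta_*\le1$, condition (c) follows. The lemma proves the proposition with $\delta_0=p/4$. \qed

\section{Circuits in Constant Time}\label{app:machine}

In the remaining appendices, parameters are fixed one after another. Each is bounded by a polynomial in the earlier ones, and their number is constant. When a choice involves a norm, we use the sum of the absolute values of the coefficients as a computable upper bound. We repeatedly use the following averaging estimate, which is standard~\cite{burgarth}.

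\begin{lemma}\label{lem:average}
Let $D$ be Hermitian with integer eigenvalues and spectral projectors $P_d$. For Hermitian $V$, put $\bar V=\sum_dP_dVP_d$. For $F,s>0$,
\begin{equation}
\big\|e^{-is(FD+V)}-e^{-isFD}e^{-is\bar V}\big\|\le\frac{2\pi}F\big(s\|V\|^2+2\|V\|\big).
\end{equation}
\end{lemma}

\begin{proof}
In the interaction picture, $V$ has period $\tau_0=2\pi/F$ and mean $\bar V$. Over one period, its propagator and $e^{-i\tau_0\bar V}$ are both within $\tau_0^2\|V\|^2/2$ of $1-i\tau_0\bar V$. There are at most $s/\tau_0$ full periods. Over the remaining time, both propagators are within $\tau_0\|V\|$ of the identity.
\end{proof}

We now prove Proposition~\ref{prop:machine}.

\emph{A driven machine.} Each data spin forms a site $d_j$. Each qubit of $C$ is assigned a work site $w_j$ consisting of $\mu^2$ auxiliary spins, with the input qubits listed first. Let $N_j$ count the excited spins on a site $j$. Join consecutive work sites by edges whose weights $J_{ij}$ alternate between $1$ and $2$, and join $d_j$ to $w_j$ with weight $4$. If all occupations are zero or one, the number $I_j=\sum_iJ_{ij}N_i\in\{0,\dots,7\}$ determines the occupations of the neighbors of $j$. For $s\in[0,1]$, consider
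\begin{equation}\label{eq:driven}
H(s)=FD_0+\sum_jf_j(s)N_j+2\pi\Hm,\qquad D_0=\sum_{i<j}J_{ij}N_iN_j+8\sum_j\binom{N_j}2 .
\end{equation}
Encode a logical $0$ by an empty site, and a logical $1$ by the uniform superposition of its singly excited states.

Divide $[0,1]$ into $8\mu$ slots of length $\tau=1/8\mu$, and take $F$ to be a multiple of $16\pi\mu$. In each slot set $f_j=F\varphi_j$ with $\varphi_j\in\{-7,\dots,1\}$, possibly with an additional $-2\pi\mu$ on one site. Apply Lemma~\ref{lem:average} with $D=D_0+\sum_j\varphi_jN_j$. Here $e^{-i\tau FD}=1$, and $\|V\|$ does not depend on $F$.

Exciting a spin on site $j$ changes $D$ by $8N_j+I_j+\varphi_j$. This vanishes only if $N_j=0$ and $I_j=-\varphi_j$. Thus $\bar V$ preserves the code space, where it is real and symmetric. A site with $\varphi_j=1$ is frozen. A site with $\varphi_j\le0$ is driven by a logical $X$, conditioned on $I_j=-\varphi_j$, with strength $2\pi\mu$ for a work site and $2\pi$ for a data site. With all other sites frozen, one slot can therefore perform any one of the following:
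\begin{enumerate}
\item the rotation $R_X=e^{-i\pi X/4}$ on a work site, conditioned on one configuration of its neighbors;
\item the gate $\mathsf T$ on any site, using the additional field, or the identity;
\item the rotations $e^{-i\pi X/4\mu}$ on all data sites at once, each conditioned on $N_{w_j}=1$.
\end{enumerate}
Running through configurations of the neighbors gives $R_X$ on a work site, either unconditionally or controlled by one neighbor. We have $\mathsf H=\mathsf T^2R_X\mathsf T^2$. A controlled $R_X^2=-iX$, followed by $\mathsf T^2$ on the control, is a CNOT. Swaps along the chain then implement any circuit on the work sites with polynomial overhead.

The first $4\mu$ slots are used as follows. Copy each $d_j$ to $w_j$ by a CNOT. Spend $2\mu$ slots of the third kind, and apply $\mathsf T^2$ to each of these $w_j$. This performs a CNOT from $w_j$ to $d_j$ and empties the data sites. Then apply $C$ to the work sites. We choose $\mu$ so that the slots of the first two kinds number at most $2\mu$, and fill the rest with identities. The product $\mathcal V$ of these ideal slot unitaries obeys
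\begin{equation}
\mathcal V\,\ket y_{\rm data}\ket0_{\rm work}=\ket0_{\rm data}\otimes C\ket{y,0}_{\rm work}.
\end{equation}
The last $4\mu$ slots repeat the first in reverse order, so that $f_j(s)=f_j(1-s)$. Each ideal slot unitary is a symmetric matrix. The whole sequence therefore gives $\mathcal V^\top\mathcal V$, whose block on empty work sites is $W$. Choose $F$ so that the total error from Lemma~\ref{lem:average} is at most $\eta/4$.

\emph{Removing the first harmonic.} A spin in a transverse field $2\pi$ cannot precess with angular frequency below $4\pi$. The clock therefore cannot supply the harmonic $\cos2\pi s$, and we eliminate it. Add $c_j/\sigma$ to $f_j$ on $[0,\sigma]\cup[1-\sigma,1]$, where $\sigma<\tau$ and
\begin{equation}
c_j\,\frac{\sin2\pi\sigma}{\pi\sigma}=-\int_0^1f_j(s)\cos2\pi s\,ds .
\end{equation}
Then $|c_j|\le\sup|f_j|$. Up to an error $O(\sigma\sup_s\|H(s)\|)$, where $H(s)$ is the unmodified Hamiltonian, this multiplies the propagator on both sides by $e^{-i\sum_jc_jN_j}$. Choose $\sigma$ to make the error at most $\eta/4$. The block on empty work sites becomes $\Phi W\Phi$ with $\Phi$ diagonal and unitary. From now on $f_j$ denotes the modified field.

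\emph{Fourier approximation.} We have $f_j=a_{j0}+\sum_{k\ge2}a_{jk}\cos2\pi ks$ in $L^2$. If $V_0$ bounds the supremum and the total variation of every $f_j$, then $|a_{j0}|\le V_0$ and $|a_{jk}|\le V_0/k$. Define
\begin{equation}
\tilde f_j(s)=\sum_{k=2}^{R+1}b_{jk}(1-\cos2\pi ks),\qquad b_{jk}=-a_{jk}+\frac{t_j}R,\qquad t_j=a_{j0}+\sum_{k=2}^{R+1}a_{jk}.
\end{equation}
This is the partial Fourier sum of $f_j$ minus $(t_j/R)\sum_{k=2}^{R+1}\cos2\pi ks$. Hence $\|f_j-\tilde f_j\|_{L^2}=O(V_0\ln R/\sqrt R)$. Replacing $f_j$ by $\tilde f_j$ changes the propagator by at most $\mu^2\sum_j\|f_j-\tilde f_j\|_{L^1}$. Choose $R$ to make this at most $\eta/4$.

\emph{The clock.} For each site $j$ and each $2\le k\le R+1$, add a set $\mathcal K_{jk}$ of $M_c$ auxiliary spins. Let
\begin{equation}
G=FD_0+\sum_{j,k}\sum_{a\in\mathcal K_{jk}}\big(2\pi\sqrt{k^2-4}+\kappa_aN_j\big)z_a,\qquad \kappa_a=\frac{k^2b_{jk}}{2M_c}.
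\end{equation}
Every monomial contains a work spin or a clock spin. Under $2\pi\sqrt{k^2-4}\,z_a+2\pi X_a$ alone, a clock spin that starts empty precesses with angular frequency $2\pi k$. Its state $\chi_a(s)$ has
\begin{equation}
\langle z_a\rangle_s=\frac2{k^2}(1-\cos2\pi ks),
\end{equation}
and it returns to $\ket0$ at $s=1$ up to a phase. The mean field $\sum_a\kappa_a\langle z_a\rangle_s$ on site $j$ is exactly $\tilde f_j(s)$.

Let $\psi(s)$ be any normalized solution of the driven machine with fields $\tilde f_j$, and put $\Psi=\psi\otimes\bigotimes_a\chi_a$. Then
\begin{equation}
(G+2\pi\Hm-i\partial_s)\Psi=\sum_a\kappa_aN_{j(a)}\big(z_a-\langle z_a\rangle_s\big)\Psi .
\end{equation}
The summands are mutually orthogonal, because $(z_a-\langle z_a\rangle_s)\chi_a$ is orthogonal to $\chi_a$. The squared norm of the sum is therefore at most $\mu^4\sum_{j,k}k^4b_{jk}^2/16M_c$. Choose $M_c$ to make the norm at most $\eta/4$. By Duhamel's formula, the exact evolution is within $\eta/4$ of $\Psi(1)$ at $s=1$, uniformly in $\psi(0)$. Absorbing the phase of the clock into $\Phi$ and adding the four errors proves the proposition. \qed

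\section{Stark Shifts and Relaxation}\label{app:dress}

Lemma~\ref{lem:average} says that a dominant term in a Hamiltonian is nearly conserved. We need the complementary fact that it can still decrease with inverse-polynomial amplitude, at times bounded away from zero.

\begin{lemma}\label{lem:leak}
Let $H=FD+V$ with $D,V$ Hermitian, where $D$ has integer eigenvalues and $F\ge\max(2000,\|D\|)$. Let $\psi$ be a unit vector with $D\psi=d\psi$, and let $P_<$ project on $D<d$. Suppose that $v=\|P_<V\psi\|\ge1$ and $4\|V\|^2\le vF$. Then $\|P_<e^{-isH}\psi\|\ge F^{-5}$ for some $s\in[\frac12,\frac32]$.
\end{lemma}

\begin{proof}
Replace $D$ by $D-d$. Since $v\le\|V\|$, we have $\|V\|\le F/4$, and hence $\|H\|\le h:=3F^2$. The spectrum of $H$ lies within $\|V\|$ of $F\mathbb Z$. Let $\Pi$ be its spectral projector below $-F/2$. The Davis--Kahan $\sin\theta$ theorem~\cite{davis} bounds both $\|\Pi(1-P_<)\|$ and $\|(1-\Pi)P_<\|$ by $\|V\|$ divided by the spectral separation $F-\|V\|$. Therefore
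\begin{equation}
\|\Pi-P_<\|\le\frac{4\|V\|}{3F}\le\frac13 .
\end{equation}
Now $H\psi=V\psi$, so $h\|\Pi\psi\|\ge\|\Pi V\psi\|\ge v-4\|V\|^2/3F\ge1/2$. As $e^{-iH}\Pi\psi$ lies in the range of $\Pi$, it follows that
\begin{equation}
\|P_<e^{-iH}\Pi\psi\|\ge\frac1{3h}.
\end{equation}
Let $\chi$ be the indicator of $[-2h,-F/2]$ convolved with a centered Gaussian density of variance $F$. The spectrum of $H$ is at least $F/4$ away from both endpoints, so $\|\chi(H)-\Pi\|\le2e^{-F/32}$. Moreover,
\begin{equation}
\chi(H)=\int w(s)e^{-isH}ds,\qquad |w(s)|\le he^{-Fs^2/2}.
\end{equation}
Apply $P_<e^{-iH}\chi(H)$ to $\psi$ and split the integral at $|s|=1/2$. This gives
\begin{equation}
h\max_{s\in[1/2,3/2]}\|P_<e^{-isH}\psi\|\ge\frac1{3h}-2e^{-F/32}-he^{-F/8}\ge\frac1{4h}
\end{equation}
for $F\ge2000$. The claim follows from $4h^2\le F^5$.
\end{proof}

We now prove Proposition~\ref{prop:dress}. Give each of the $m$ auxiliary spins $a$ of $G$ a bath of $M$ new spins, and let $N_a$ count the excitations in that bath. Define
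\begin{gather}
K=G+BD_1+\Delta D_2+\Gamma D_3,\qquad \Delta=\frac{2\pi^2M}B,\\
D_1=\sum_az_a,\qquad D_2=\sum_a(2-z_a)N_a,\qquad D_3=\sum_a\binom{N_a}2 .
\end{gather}
This is quadratic in the occupations. Two spins in the same bath have coupling $\Gamma$. We choose $B$, then $M$, then $\Gamma$, each large enough for the inequalities below. In particular we require
\begin{equation}\label{eq:hierarchy}
B\ge2\|G\|+2,\qquad\Delta\ge2\|G+BD_1\|+2,\qquad\Gamma\ge2\|G+BD_1+\Delta D_2\|+2,
\end{equation}
and $\Gamma\ge\max(B,\Delta,4M,30\sqrt{N_K})$. Write $H_\theta=K+\theta\Hm$ for $\theta\in\{\pi,2\pi\}$, and let $s\le3/2$.

\emph{Blockade.} Let $H'_\theta$ be the compression of $H_\theta$ to the sector $D_3=0$, in which each bath holds at most one excitation. By Lemma~\ref{lem:average}, $e^{-isH_\theta}$ and $e^{-isH'_\theta}$ differ on this sector by at most
\begin{equation}
\epsilon_3=O\big(\|H_\theta-\Gamma D_3\|^2/\Gamma\big),
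\end{equation}
where the numerator does not depend on $\Gamma$.

\emph{Stark shift.} The operator $H'_\theta$ preserves the subspace in which every bath is either empty or in the uniform superposition of its single excitations. On this subspace, bath $a$ is a two-level system with Hamiltonian
\begin{equation}
\begin{pmatrix}0&\Omega\\ \Omega&\Delta(2-z_a)\end{pmatrix},\qquad\Omega=\theta\sqrt M .
\end{equation}
Let $\xi_{z_a}$ be its ground state and $\omega_{z_a}$ its ground energy. Direct diagonalization gives
\begin{equation}
\|\xi_{z_a}-\ket0\|\le\frac\Omega\Delta\le\frac B{\sqrt M},\qquad
\Big|\omega_{z_a}+\frac{\theta^2B}{4\pi^2}(1+z_a)\Big|\le\frac{\Omega^4}{\Delta^3}\le\frac{B^3}M ,
\end{equation}
where we used $1/(2-z_a)=(1+z_a)/2$.

For a configuration $z$ of the spins of $G$, define the isometry $\mathcal I\ket z=\ket z\otimes\bigotimes_a\xi_{z_a}$. It is within $mB/\sqrt M$ of the map that appends empty baths. It commutes with flips of data spins, and $\|X_a\mathcal I-\mathcal IX_a\|\le2B/\sqrt M$. On the spins of $G$, put
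\begin{equation}\label{eq:effective}
H''_\theta=G+\Big(1-\frac{\theta^2}{4\pi^2}\Big)BD_1+\theta\Hm .
\end{equation}
The preceding bounds give
\begin{equation}
\Big\|H'_\theta\,\mathcal I-\mathcal I\Big(H''_\theta-\frac{m\theta^2B}{4\pi^2}\Big)\Big\|\le\frac{2\theta mB}{\sqrt M}+\frac{mB^3}M .
\end{equation}
By Duhamel's formula, on states with empty baths $e^{-isH'_\theta}$ agrees with $e^{-isH''_\theta}$ up to a global phase and an error $\epsilon_2=O(mB^3/\sqrt M)$. We choose $M$ and $\Gamma$ so that
\begin{equation}
\epsilon_2\le\tfrac14\min(\eta,B^{-5}),\qquad\epsilon_3\le\tfrac14\min(\eta,B^{-5},M^{-1/2}\Delta^{-5}).
\end{equation}
At $\theta=2\pi$ the coefficient of $D_1$ in Eq.~\eqref{eq:effective} vanishes, which proves (i).

\emph{Relaxation.} To prove (ii), take $\theta=\pi$ and distinguish three cases. In each case, Eq.~\eqref{eq:hierarchy} shows that the configurations we reach lower $K$ by at least $2$.

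First suppose that all baths are empty in $z$, so that $D_1(z)>0$. Apply Lemma~\ref{lem:leak} to $H''_\pi$ with $D=D_1$, $F=3B/4$ and $\psi=\ket z$. The operator $V=G+\pi\Hm$ does not depend on $B$, and $v\ge\pi$ because an excited spin can be flipped. The hypotheses hold for large $B$. At some $s\in[\frac12,\frac32]$, the exact evolution thus has a component with empty baths and smaller $D_1$ whose norm is at least $B^{-5}-\epsilon_2-\epsilon_3\ge\Gamma^{-6}$.

Next suppose that $D_3(z)=0$ and that some bath $a$ holds one excitation. Let $\mathcal S$ project on the states that are invariant under permutations of this bath. Then $\mathcal S\ket z=M^{-1/2}\psi$, where $\psi$ is a unit eigenvector of $D_2$. Apply Lemma~\ref{lem:leak} to $H'_\pi$ with $D=D_2$ and $F=\Delta$. In the blockaded sector the transverse field on a bath has norm $\pi\sqrt M$, so $\|V\|=O(m\sqrt M)$ for large $M$. Emptying bath $a$ gives $v\ge\pi\sqrt M$. Hence $vF\ge2\pi^3M^{3/2}/B$ exceeds $4\|V\|^2$ for large $M$. Also $\|D_2\|\le2m$ in this sector, so all hypotheses hold. Since $\mathcal S$ commutes with $H'_\pi$ and with $P_<$, there is an $s\in[\frac12,\frac32]$ with
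\begin{equation}
\|P_<e^{-isH'_\pi}\ket z\|\ge M^{-1/2}\|P_<e^{-isH'_\pi}\psi\|\ge M^{-1/2}\Delta^{-5}.
\end{equation}
After subtracting $\epsilon_3$, the exact evolution has a component with $D_3=0$ and smaller $D_2$ whose norm is at least $\Gamma^{-6}$.

Finally suppose that $D_3(z)>0$. Apply Lemma~\ref{lem:leak} to $H_\pi$ with $D=D_3$, $F=\Gamma$ and $\psi=\ket z$. Removing an excitation from a multiply occupied bath gives $v\ge\pi$, and $V$ does not depend on $\Gamma$. For large $\Gamma$ we obtain a component with smaller $D_3$ of norm at least $\Gamma^{-5}$. \qed

\section{Spectral Gap of the Quench Chain}\label{app:gap}

We prove Theorem~\ref{thm:universal}. Take $H_0$, $W$ and $\delta_0$ from Proposition~\ref{prop:data}, and apply Propositions~\ref{prop:machine} and~\ref{prop:dress} with $\eta=\sqrt{\delta_0}/12$. Set
\begin{equation}
\zeta=\tfrac18\min(\eta,\Gamma^{-6}),\qquad\rho=\frac\zeta{(\|K\|+N_K+1)^2},\qquad p=\frac{\rho^4\delta_0}{1200\,\Gamma^{12}} .
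\end{equation}
Choose an integer $\Lambda$ at least as large as $\ln(8/p\epsilon)$ and $(\|H_0\|+N_K^2)/\zeta$, and define
\begin{equation}
H_c=H_0+[\Lambda K].
\end{equation}
The brackets replace the coefficient of each monomial in the occupations by an integer within distance one, leaving zeros unchanged. Thus $\|H_c/\Lambda-K\|\le\zeta$, and $H_c=H_0$ when all auxiliary spins are empty. The constant term of $H_c$ affects neither the Boltzmann distribution nor the proposal.

\emph{Normalization.} Let $\sigma_c^2$ be the sum of the squared Ising coefficients of $H_c$. It is the variance of $H_c$ under the uniform measure, so $\sigma_c\le\Lambda(\|K\|+1)$. The coupling $\Gamma$ gives $\sigma_c\ge\Lambda(\Gamma-1)/4\ge6\Lambda\sqrt{N_K}$. Add idle spins, with no fields or couplings, until the total number is
\begin{equation}
N=\big\lceil(\sigma_c/6\Lambda)^2\big\rceil,\qquad N_K\le N\le(\|K\|+1)^2 .
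\end{equation}
By Eq.~\eqref{eq:alpha}, $\kappa:=1/\alpha\Lambda$ then lies in $[5.5,6]$. The unitary in Eq.~\eqref{eq:quench} is
\begin{equation}
\exp\big[-i(uH_c/\Lambda+\theta\Hm)\big],\qquad u=(1-\gamma)t/\kappa,\qquad\theta=\gamma t .
\end{equation}
Conversely, $t=\kappa u+\theta$ and $\gamma=\theta/t$. The point $(u,\theta)=(1,2\pi)$ has $\gamma\in[0.51,0.54]$ and $t\in[11,13]$. The points $(s,s\pi)$ with $s\in[\frac12,\frac32]$ have $\gamma\in[0.34,0.37]$ and $t\in[4,14]$. All of them lie well inside the allowed ranges, which is the only property of those ranges that we need.

The Jacobian of the map $(\gamma,t)\mapsto(u,\theta)$ has modulus $t/\kappa\le4$, so $(u,\theta)$ has density at least $1/26$ on its range. A square of half-width $\rho$ around any of the above points therefore has probability at least $\rho^2/7$. Throughout such a square, the unitary on the $N_K$ active spins is within $3\zeta$ of $e^{-i(uK+\theta\Hm)}$ evaluated at the center. The idle spins flip independently with probability $\sin^2\theta$.

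We apply Lemma~\ref{lem:descent}, taking $S_0$ to be the configurations in which all auxiliary spins are empty. On $S_0$ the Boltzmann measure is the product of $\pi_0$ and the uniform measure on the idle spins.

\emph{Condition (a).} For $z\notin S_0$, use the square around the point $(s,s\pi)$ supplied by Proposition~\ref{prop:dress}(ii). The component in the range of $P_z$ has norm at least $\Gamma^{-6}-3\zeta\ge\Gamma^{-6}/2$. Those configurations lower $H_c$ by at least $\Lambda(2-2\zeta)\ge\ln(8/p\epsilon)$. They are proposed with total probability at least $\rho^2\Gamma^{-12}/28\ge p$.

\emph{Conditions (b) and (c).} Use the square around $(1,2\pi)$. At each of its points, the block $W'$ of the active unitary on empty auxiliary spins is within $2\eta+3\zeta\le3\eta$ of $\Phi W\Phi$, up to a global phase. Phases do not affect $\cE_W$. Proposition~\ref{prop:data} and Eq.~\eqref{eq:stable} give
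\begin{equation}
|W'_{yy}|\ge\tfrac14,\qquad\cE_{W'}(f)\ge\Big(\frac{\delta_0}2-18\eta^2\Big)\Var_{\pi_0}f\ge\frac{\delta_0}4\Var_{\pi_0}f .
\end{equation}
All idle spins stay unchanged with probability at least $1-N\rho^2\ge1/2$. Hence $Q(z|z)\ge\rho^2/224\ge p$ on $S_0$, which is (b). The moves that leave the idle spins fixed also give
\begin{equation}
\cE_{S_0}(f)\ge\frac{\rho^2\delta_0}{56}\,\Ex\Var_yf ,
\end{equation}
where the variance is over the data and the mean is over the idle spins.

On half of the square, $\sin^2\theta\ge\rho^2/5$. The move that flips one specified idle spin and nothing else is thus proposed with probability at least $\frac{\rho^2}{14}\cdot\frac{\rho^2}{10}\cdot\frac1{16}=\rho^4/2240$. The Efron--Stein inequality now yields
\begin{equation}
\Var_{\pi(\cdot|S_0)}f\le\Ex\Var_yf+\frac14\sum_{i\ {\rm idle}}\Ex(f-f^i)^2\le\Big(\frac{56}{\rho^2\delta_0}+\frac{1120}{\rho^4}\Big)\cE_{S_0}(f)\le\frac{\cE_{S_0}(f)}p ,
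\end{equation}
which is (c).

Lemma~\ref{lem:descent} shows that the quench chain has gap at least $p/4=1/\poly$, and that $S_0$ has Boltzmann weight at least $1-\epsilon/4$. Together with Proposition~\ref{prop:data}, this places the $x$-marginal within $\epsilon/2$ of the target. All sizes and coefficients are polynomially bounded and computable in polynomial time, which completes the proof. \qed

\end{document}
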